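# Sharp Convergence Conditions for Adam-family Methods in Nonsmooth Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which stepsizes Adam with decoupled weight decay (AdamD) converges on nonsmooth definable objectives, a class that contains the losses of ReLU networks. Let $\eta_k$, $\theta_k$ and $\rho_k$ be the stepsizes for the variables, the first moment and the second moment. For regular schedules, such as power laws, bounded runs approach stationarity on every such problem if and only if either $\theta_k/\eta_k\to0$, or $\rho_k\to0$ and $\lim\rho_k/\theta_k\le4$. The second condition is also the exact criterion for ordinary Adam when $\eta_k/\theta_k$ is bounded. Its sufficiency rests on a chain rule that holds uniformly over all length scales. Necessity is shown on convex piecewise linear problems with at most three variables, including in a regime where every smooth problem is solved. For constant moment parameters, we prove approximate stationarity when $\beta_2$ is near one and $1-\beta_2\le4(1-\beta_1)$, and we show that the constant $4$ is optimal.

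## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\frac\sigma2\|x\|^2,\tag{P}$$

where $f$ is locally Lipschitz and $\sigma\ge0$. Motivated by AdamW [17], Ding, Xiao and Toh [10] proposed to solve (P) by

$$\left\{\begin{aligned}
g_k&=d_k+\xi_{k+1},\\
m_{k+1}&=(1-\theta_k)m_k+\theta_kg_k,\\
v_{k+1}&=(1-\rho_k)v_k+\rho_kg_k^2,\\
x_{k+1}&=x_k-\eta_kH(v_{k+1})\odot(m_{k+1}+\sigma x_k).
\end{aligned}\right.\tag{AdamD}$$

Here $d_k$ is a generalized gradient of $f$ at $x_k$, $\xi_{k+1}$ is noise, and $H(v)=(\sqrt v+\varepsilon)^{-1}$ with $\varepsilon>0$. For $\sigma=0$ this is Adam [14] without bias correction, with $\beta_1=1-\theta_k$ and $\beta_2=1-\rho_k$. A coupled penalty is then simply part of $f$.

Write $\eta,\theta,\rho$ for the limits of the three stepsizes, and set

$$\kappa_k=\frac{\eta_k}{\theta_k},\qquad \kappa=\lim\kappa_k,\qquad r=\lim\frac{\rho_k}{\theta_k}.$$

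**Existing works on Adam-family methods.** For smooth $f$, the condition $r\le4$ and its energy function come from the ODE analyses in [3, 8]. Guo et al. [11] allow any bounded preconditioner when $\theta_k$ and $\kappa_k$ are small. Zhang et al. [23] obtain approximate stationarity for constant parameters when $\beta_2$ is large and $\beta_1<\sqrt{\beta_2}$.

For nonsmooth $f$, the asymptotic theory is based on differential inclusions [5, 7, 9]. It covers Adam in the single-timescale regime $0<\kappa<\infty$ with $r\le4$ [10, 21]. It also covers AdamD with non-diminishing $\eta_k$ and $\theta_k\to0$ [10]. Two-timescale momentum without a second-moment estimator is treated in [22]. The works [1, 16] give a different kind of guarantee, namely finite-horizon bounds for Goldstein stationarity.

Failure is known for online and stochastic problems with constant parameters [12, 19], for sign descent on nonsmooth convex functions [13], and for constant learning rates [6]. The dependence of Adam's oscillations on the ratio of its moment parameters was studied in [18].

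**Challenges from separated timescales.** In practice the learning rate is much smaller than $\theta_k$, which corresponds to $\kappa=0$. For smooth $f$ the momentum then tracks the gradient, and any positive preconditioner gives descent.

Near a kink this argument fails. The momentum and the preconditioner may oscillate together while $x_k$ moves only by $O(\kappa_k)$. The usual limiting inclusion does not resolve this scale, although the average of their product determines the motion. This leads to the following question.

> For exactly which stepsizes does Adam, with or without decoupled weight decay, converge on nonsmooth problems?

**Contributions.**

- **A necessary and sufficient condition.** For $\sigma>0$ and regular schedules, bounded runs of (AdamD) approach stationarity on all definable problems if and only if
$$\kappa=\infty,\qquad\text{or}\qquad \rho=0\ \text{ and }\ r\le4.$$
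For $\sigma=0$ and $\kappa<\infty$, the second condition is the exact criterion (Theorem 4.5).

- **Convergence with separated timescales.** We prove a chain rule that is uniform over length scales. It yields convergence for $\kappa=0$, including constant $\beta_1$, with no relation required between $\rho_k$ and $\eta_k$.

- **Failure caused by nonsmoothness.** If $\kappa=\theta=0$ and $r>4$, bounded runs approach stationarity on smooth definable problems. On convex piecewise linear problems they can converge to a non-stationary point. For finite $r$ this happens with exact gradients.

- **Constant moment parameters.** We obtain approximate stationarity for small $\rho\le4\theta$, and show that $4$ cannot be increased (Theorem 5.1).

| Regime | Outcome | Reference |
|---|---|---|
| $\kappa=\infty$, $\sigma>0$ | converges | argument of [10] |
| $0<\kappa<\infty$, $r\le4$ | converges | essentially [10, 21] |
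| $\kappa=0$, $\rho=0$, $r\le4$ | converges | Theorem 3.8 |
| $\theta>0$, $\rho>0$ | fails with exact gradients | Proposition 4.1 |
| $\kappa<\infty$, $\theta=0$, $4<r<\infty$ | fails with exact gradients | Proposition 4.3 |
| $\kappa<\infty$, $r=\infty$ | fails with two samples | Proposition 4.4 |

**Organization.** Section 2 collects the tools. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 treats constant moment parameters, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

Powers and roots of vectors and the product $\odot$ are taken entrywise. We write $t_+=\max\{t,0\}$, and $\partial f$ is the Clarke subdifferential. For a set-valued map $G$, let $G^\nu(s)$ consist of the points within distance $\nu$ of some $G(s')$ with $\|s'-s\|\le\nu$.

### 2.2 Probability theory

**Proposition 2.1.** Let $\{\xi_k\}$ be a uniformly bounded martingale difference sequence.

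1. If $\theta_k\log k\to0$, then for each $T>0$, almost surely,
$$\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{i=k}^{l}\theta_i\xi_{i+1}\Big\|:\ \sum_{i=k}^l\theta_i\le T\Big\}=0.$$
2. There is $c>0$ such that, conditionally on the past, the event $\max_{q<N}\|\sum_{i=k}^{k+q}\xi_{i+1}\|>\nu N$ has probability at most $2n\,e^{-c\nu^2N}$.

Part 1 is [4, Proposition 4.4]. Part 2 is the maximal Azuma–Hoeffding inequality.

### 2.3 Nonsmooth analysis

*Definable* refers to a fixed o-minimal structure over the real field. A *conservative field* for a locally Lipschitz function $F$ is a graph-closed, locally bounded map $\mathcal D_F$ with nonempty values that satisfies the following chain rule [7]. Along each absolutely continuous curve $\gamma$, for almost every $t$,

$$(F\circ\gamma)'(t)=\langle w,\dot\gamma(t)\rangle\quad\text{for all }w\in\mathcal D_F(\gamma(t)).\tag{2.1}$$

Backpropagation through definable layers returns elements of a definable conservative field [7]. We use two further facts.

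**Proposition 2.2** ([7, Theorem 5]). If $F$ and $\mathcal D_F$ are definable, then $F$ takes finitely many values on $\{x:0\in\mathcal D_F(x)\}$.

**Proposition 2.3** ([15]). There is a constant $M_n$, depending only on $n$, with the following property. Every definable subset of $\mathbb R^n$ is a finite union of sets in each of which any two points $x,x'$ are joined by an arc of length at most $M_n\|x-x'\|$.

### 2.4 Differential inclusions

**Proposition 2.4** ([5]; see [10, Section 2.4]). Let $F$ and a convex-valued $\mathcal D_F$ be as in Proposition 2.2. Let $\{\theta_k\}$ and $\{\xi_k\}$ be as in Proposition 2.1(1), with $\sum\theta_k=\infty$. Suppose that $y_{k+1}\in y_k-\theta_k(\mathcal D_F^{\nu_k}(y_k)+\xi_{k+1})$. Then, almost surely on the event that $\{y_k\}$ is bounded and $\nu_k\to0$, every cluster point $y$ satisfies $0\in\mathcal D_F(y)$.

Now let $G$ be graph-closed and locally bounded on an open set $O$, with nonempty convex values. Call a compact set $K\subset O$ a *trap* for $\dot s\in G(s)$ if there are $0<T_0\le T_1$ and a compact $K'\subset O$ with the following property. Every solution starting in $K$ lies in $\operatorname{int}K$ at some time $T\in[T_0,T_1]$, and lies in $\operatorname{int}K'$ on $[0,T]$.

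**Lemma 2.5.** For each trap $K$ there is $\nu>0$ such that the following holds. Let $s_{k_0}\in K$, $\theta_k\le\nu$ and $\sum\theta_k=\infty$. Suppose that

$$s_{k+1}\in s_k+\theta_k\big(G^\nu(s_k)+\zeta_k\big)$$

until the first exit from $K'$, and that $\|\sum_{i=k}^l\theta_i\zeta_i\|\le\nu$ whenever $\sum_{i=k}^l\theta_i\le T_1+1$. Then $\{s_k\}$ stays in $K'$ and visits $K$ infinitely often.

*Proof.* Measure time by $\sum\theta_i$. It suffices to show that each visit to $K$ is followed by another, after a time in $[T_0/2,T_1+1/2]$, without an exit from $K'$.

Suppose this fails along sequences with $\nu\to0$, and stop their interpolations on leaving $K'$. By the Arzelà–Ascoli theorem and the closure theorem for differential inclusions [2], a subsequence converges uniformly to a solution starting in $K$. This solution returns to $\operatorname{int}K$ while staying in $\operatorname{int}K'$, a contradiction. ∎

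The same argument shows that, on bounded time intervals, solutions of a slightly perturbed inclusion are uniformly close to solutions of the original one.

## 3 Convergence with General Timescales

**Assumption 3.1** (the problem).

1. The function $f$ is locally Lipschitz and definable, with a definable convex-valued conservative field $\mathcal D_f$, and $d_k\in\mathcal D_f(x_k)$.
2. The noise is a martingale difference sequence, and $\|\xi_{k+1}\|$ is bounded by a nondecreasing function of $\|x_k\|$.

Put $\mathcal D_F(x)=\mathcal D_f(x)+\sigma x$ and $\mathcal S=\{x:0\in\mathcal D_F(x)\}$.

**Assumption 3.2** (regular schedules). We have $\eta_k>0$ and $\theta_k,\rho_k\in(0,1]$, and the following hold.

1. The finite limits $\eta,\theta,\rho$ exist, with $\eta\theta=0$, $\rho<1$ and $\sigma\eta<2\varepsilon$. Each of the three sequences that tends to zero is $o(1/\log k)$.
2. $\sum_k\min\{\eta_k,\theta_k\}=\infty$, and the limits $\kappa,r\in[0,\infty]$ exist.
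3. If $\kappa=0$, then $\kappa_{k+1}/\kappa_k=1+o(\min\{\theta_k,1/\log k\})$.

The bound $\sigma\eta<2\varepsilon$ and the rate $o(1/\log k)$ are those used in [10].

**Definition 3.3.** A schedule is *consistent* if, for every problem satisfying Assumption 3.1, every starting index and every initial state, $\operatorname{dist}(x_k,\mathcal S)\to0$ almost surely on the event that $\{x_k\}$ is bounded.

### 3.1 A chain rule at all scales

In the next lemma the scales $s_j$ may vanish arbitrarily fast and the base points may move. A related result on limits of definable families is due to Schechtman [20].

**Lemma 3.4.** Suppose Assumption 3.1 holds. Let $x^j,w^j:[0,T]\to\mathbb R^n$ be uniformly bounded step functions with $w^j(t)\in\mathcal D_F(x^j(t))$, and let $s_j>0$. Suppose that $(x^j-x^j(0))/s_j$ converges uniformly to a Lipschitz curve $u$, and that $w^j\to w$ weakly-$*$ in $L^\infty$. Then

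$$\frac{F(x^j(T))-F(x^j(0))}{s_j}\longrightarrow\int_0^T\langle w,\dot u\rangle\,dt.$$

*Proof.* Let $\Omega$ be a closed ball containing all the points $x^j(t)$. Since $F$ is Lipschitz on $\Omega$, we may pass to a subsequence along which $(F\circ x^j-F(x^j(0)))/s_j$ converges uniformly to a Lipschitz function $\Phi$. It suffices to prove that $\dot\Phi=\langle w,\dot u\rangle$ almost everywhere.

Fix $\delta>0$ and cover $\mathcal D_F(\Omega)$ by finitely many balls $B(\omega,\delta)$. Apply Proposition 2.3 to each set $\{x\in\Omega:\mathcal D_F(x)\cap B(\omega,\delta)\ne\emptyset\}$. This gives finitely many pieces $P_i$, each with its center $\omega_i$. Integrating (2.1) along the connecting arcs yields

$$|F(x')-F(x)-\langle\omega_i,x'-x\rangle|\le M_n\delta\|x'-x\|\qquad(x,x'\in P_i).\tag{3.1}$$

Assign to each $t$ the first index $i$ with $x^j(t)\in P_i$ and $\|w^j(t)-\omega_i\|\le\delta$. Let $\chi_i^j$ be the indicator of the times assigned to $i$. Along a subsequence, $\chi^j_i\to\chi_i\ge0$ weakly-$*$. Almost everywhere, $\sum_i\chi_i=1$ and $\|w-\sum_i\chi_i\omega_i\|\le\delta$.

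Any two points $t,t'$ in the support of $\chi_i\,dt$ are limits of times assigned to $i$. Dividing (3.1) by $s_j$ therefore gives

$$|\Phi(t')-\Phi(t)-\langle\omega_i,u(t')-u(t)\rangle|\le M_n\delta\|u(t')-u(t)\|.$$

The support has no isolated points, so $|\dot\Phi-\langle\omega_i,\dot u\rangle|\le M_n\delta\|\dot u\|$ almost everywhere on it. Averaging with the weights $\chi_i$ gives $|\dot\Phi-\langle w,\dot u\rangle|\le(M_n+1)\delta\|\dot u\|$. Let $\delta\to0$. ∎

### 3.2 Descent on windows

A *window* is a finite piece $k\le i\le l$ of a run, and $s=\sum_{i=k}^{l-1}\eta_i$ is its *duration*. We consider sequences of windows for a fixed problem, possibly taken from different runs and schedules. We assume that on all of them

$$\|x_i\|\le R,\qquad \|g_i\|,\ \|m_i\|,\ \|\sqrt{v_i}\|_\infty\le M,\tag{3.2}$$

and that their starting points $x_k$ converge to some $\bar x$. Set

$$h_0=\frac1{M+\varepsilon},\qquad c_0=\varepsilon h_0^2,\qquad a(x)=\operatorname{dist}(0,\mathcal D_F(x)).$$

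As in [3, 10], put $p_i=m_i+\sigma x_i$ and

$$\mathcal E_i=F(x_i)+\frac{\kappa_i}2\langle p_i,H(v_i)\odot p_i\rangle.$$

Constants $C$ in this section depend only on the problem and on $\varepsilon,R,M$.

**Proposition 3.5.** Suppose that $\sum_{i=k}^{l-1}\theta_i\to T\in(0,\infty)$ and $\kappa_k\to\kappa<\infty$. Suppose also that, uniformly over the windows,

$$\theta_i\to0,\qquad \frac{\kappa_i}{\kappa_k}\to1,\qquad \frac{\rho_i}{\theta_i}\le4+o(1),\qquad \sum_{j=k}^{i-1}\theta_j\xi_{j+1}\to0 .$$

1. Along a subsequence, the interpolation of $p_i$ in the time $\sum\theta_i$ converges uniformly to a curve $p$, and
$$\lim\frac{\mathcal E_l-\mathcal E_k}{\kappa_k}\le-c_0\int_0^T\|p\|^2dt .$$
If $p\equiv0$, then $\max_i\|x_i-\bar x\|\to0$ and $\bar x\in\mathcal S$.
2. If $\kappa=0$, then $\limsup\,(F(x_l)-F(x_k))/s\le-c_0a(\bar x)^2+C/T$.

*Proof.* The increments of $(x_i-x_k)/\kappa_k$, $p_i$ and $v_i$ are $O(\theta_i)$. Along a subsequence their interpolations converge uniformly to Lipschitz curves $u,p,v$, and $d_i+\sigma x_i$ converges weakly-$*$ to some $w$. With $H=H(v(t))$, the recursion gives

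$$\dot u=-H\odot p,\qquad \dot p=w-p-\sigma\kappa H\odot p,\qquad \dot v\ge-4v.\tag{3.3}$$

Each entry of $e^{4t}v$ is Lipschitz and nondecreasing, so $\sqrt v$ is absolutely continuous. Entrywise we have $\dot H\le2\sqrt v\,H^2=2H(1-\varepsilon H)$. Hence

$$\langle w,\dot u\rangle+\frac d{dt}\,\frac12\langle p,H\odot p\rangle\le-\varepsilon\|H\odot p\|^2\le-c_0\|p\|^2.$$

Integrating and applying Lemma 3.4 at the scale $\kappa_k$ proves the inequality in part 1.

If $p\equiv0$ or $\kappa=0$, the windows shrink to $\bar x$. Then $w(t)\in\mathcal D_F(\bar x)$ almost everywhere, by closedness and convexity. When $p\equiv0$, (3.3) gives $w=0$, so $\bar x\in\mathcal S$.

When $\kappa=0$, (3.3) gives $\|\int_0^Tp\,dt\|\ge Ta(\bar x)-C$. Thus $\int_0^T\|p\|^2dt\ge Ta(\bar x)^2-C$. Since $s/\kappa_k\to T$ and $|\mathcal E_i-F(x_i)|\le C\kappa_k$, part 2 follows. ∎

**Proposition 3.6.** Let $N=l-k$. Suppose that $N\theta_k\to\infty$, $s\to0$ and $\sum_{i=k}^{l-1}\rho_i\to0$. Suppose also that, uniformly over the windows, $\eta_i/\eta_k\to1$, $\theta_i/\theta_k\to1$ and $N^{-1}\sum_{j=k}^{i-1}\xi_{j+1}\to0$. Then

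$$\limsup\frac{F(x_l)-F(x_k)}s\le-c_0a(\bar x)^2 .$$

*Proof.* Use the time $(i-k)/N$. Along a subsequence, $H(v_i)$ converges uniformly to a constant $\bar H\ge h_0$, and $d_i+\sigma x_i$ converges weakly-$*$ to some $w$ with values in $\mathcal D_F(\bar x)$.

The sums $\sum_{j=k}^{i-1}\theta_j(g_j-m_j)=m_i-m_k$ are bounded. Hence $N^{-1}\sum_{j=k}^{i-1}(d_j-m_{j+1})\to0$ uniformly. It follows that $(x_i-x_k)/s$ converges to a curve $u$ with $\dot u=-\bar H\odot w$. By Lemma 3.4, the quotient in the statement tends to

$$-\int_0^1\langle w,\bar H\odot w\rangle\,dt\le-h_0a(\bar x)^2\le-c_0a(\bar x)^2.\qquad∎$$

### 3.3 Convergence to stationary points

Let $C_1=(M+\sigma R)/\varepsilon$, so that $\|x_{i+1}-x_i\|\le C_1\eta_i$ under (3.2). For $\delta>0$ put

$$a_\delta=\min\big\{1,\ \inf\{a(x):\|x\|\le R,\ \operatorname{dist}(x,\mathcal S)\ge\delta\}\big\}.$$

This number is positive because $\mathcal D_F$ has a closed graph.

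**Lemma 3.7.** For each $\delta\in(0,1)$ there is $\delta'\in(0,\delta)$ with the following property. Let $\|X_j\|\le R$ and $\|X_{j+1}-X_j\|\le C_1s_j$, where $s_j\to0$ and $\sum s_j=\infty$. Suppose that, for both $\vartheta\in\{\delta,\delta'\}$ and all large $j$,

$$\operatorname{dist}(X_j,\mathcal S)\ge2\vartheta\ \Longrightarrow\ F(X_{j+1})-F(X_j)\le-\tfrac14c_0a_\vartheta^2s_j .$$

Then $\limsup_j\operatorname{dist}(X_j,\mathcal S)\le3\delta$.

*Proof.* Let $L$ be a Lipschitz constant of $F$ on the ball of radius $R+2$. Let $J$ be the number of elements of $F(\mathcal S)$. The increments of $F(X_j)$ vanish, so a level farther than $2L\delta'$ from $F(\mathcal S)$ is crossed upwards only finitely often. Hence

$$\limsup F(X_j)-\liminf F(X_j)\le4JL\delta'.$$

Since $\sum s_j=\infty$, the distance to $\mathcal S$ is below $2\delta$ infinitely often. Each passage of this distance from at least $3\delta$ to below $2\delta$ lowers $F$ by at least $c_0a_\delta^2\delta/(4C_1)$. Choose $\delta'$ so that this amount exceeds $4JL\delta'$. Then only finitely many such passages occur. ∎

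**Theorem 3.8.** A regular schedule is consistent in each of the following cases.

- (A) $\sigma>0$ and $\kappa=\infty$.
- (B) $\kappa<\infty$, $\rho=0$ and $r\le4$.

In both cases $F(x_k)$ converges almost surely on bounded runs.

*Proof.* Fix an integer $R$ and work on the event $\sup_k\|x_k\|\le R$. There (3.2) holds for some $M$, and Proposition 2.1 applies to the noise $\xi_{k+1}\mathbf 1\{\|x_k\|\le R\}$.

*Case (A).* We follow [10]. Let $y_k=-m_k/\sigma$. Then

$$x_{k+1}-y_{k+1}=\big(1-\sigma\eta_kH(v_{k+1})\big)\odot(x_k-y_{k+1}).$$

Since $\sigma\eta<2\varepsilon$, there is $c>0$ such that, for large $k$,

$$\|x_{k+1}-y_{k+1}\|\le(1-c\eta_k)\|x_k-y_k\|+C\theta_k.$$

As $\theta_k=o(\eta_k)$ and $\sum\eta_k=\infty$, we get $x_k-y_k\to0$. Moreover $y_{k+1}=y_k-\frac{\theta_k}\sigma(d_k+\sigma y_k+\xi_{k+1})$, so Proposition 2.4 applies.

*Case (B) with $\kappa>0$.* Here $\theta=0$. Split the run into windows with $\sum\theta_i\to1$, and let $E_j$ be the value of $\mathcal E$ at the start of the $j$th window. Proposition 3.5(1) gives $\limsup(E_{j+1}-E_j)\le0$. It also shows that, along any subsequence with $E_{j+1}-E_j\to0$, the windows approach $\mathcal S$ and $E_j$ approaches $F(\mathcal S)$.

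Thus no level outside the finite set $F(\mathcal S)$ is crossed upwards infinitely often. So $E_j$ converges, and all the windows approach $\mathcal S$.

*Case (B) with $\kappa=0$.* Fix $\delta$ and take $\delta'$ from Lemma 3.7. Choose $T$ so that the term $C/T$ in Proposition 3.5 is at most $c_0a_{\delta'}^2/4$.

If $\theta=0$, split the run into windows with $\sum\theta_i\to T$. These almost surely satisfy the hypotheses of Proposition 3.5. If $\theta>0$, use windows of $N_k$ steps, where

$$\frac{N_k}{\log k}\to\infty,\qquad N_k\sup_{i\ge k}\Big(\eta_i+\rho_i+\Big|\frac{\kappa_{i+1}}{\kappa_i}-1\Big|\Big)\to0.$$

By Proposition 2.1(2) and the Borel–Cantelli lemma, these almost surely satisfy the hypotheses of Proposition 3.6. In either case, all late windows obey

$$\operatorname{dist}(x_k,\mathcal S)\ge\vartheta\ \Longrightarrow\ F(x_l)-F(x_k)\le-\tfrac12c_0a_\vartheta^2s\qquad(\vartheta\in\{\delta,\delta'\}).\tag{3.4}$$

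Their durations vanish, so Lemma 3.7 gives $\limsup\operatorname{dist}(x_k,\mathcal S)\le3\delta$. Let $\delta\to0$ along a sequence.

In all cases $x_{k+1}-x_k\to0$. Since $F(\mathcal S)$ is finite, $F(x_k)$ converges. ∎

**Remark 3.9.** In case (B) we used only that $v_k$ is bounded, that $v_{k+1}\ge(1-\rho_k)v_k$, and that $v_{k+1}-v_k=O(\rho_k)$. The result therefore also covers the AdaBelief, AMSGrad and Yogi estimators listed in [10].

**Remark 3.10.** Suppose that $\mathcal D_f=\{\nabla f\}$ and $\kappa=\theta=0$. Then (3.3) gives $p(t)=\nabla F(\bar x)+O(e^{-t})$, whatever the preconditioner does. Proposition 3.5(2), and hence convergence, then holds for every $r\in[0,\infty]$, in agreement with [11]. The next section shows that this is false for nonsmooth $f$.

## 4 Non-convergence in the Remaining Regimes

In this section $f$ is convex and piecewise linear, and $\mathcal D_f=\partial f$. At a kink the method uses the gradient of an adjacent linear piece. All the runs constructed below are bounded. Replacing $f$ by $\max\{f,\|x\|_1-R\}$ with large $R$ therefore makes each example coercive without changing the run.

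### 4.1 Non-diminishing moment stepsizes

The bias in the first example is the one found by Reddi, Kale and Kumar [19]. Here a kink generates it, without any noise.

**Proposition 4.1.** Let the schedule be regular with $\theta>0$ and $\rho>0$. There is an $f$ on $\mathbb R^2$ with $0\notin\partial f(0)$ such that, for every large starting index, some run with exact gradients converges to $0$.

*Proof.* Here $\eta_k\to0$ and $\eta_{k+1}/\eta_k\to1$. Write $x=(y,w)$ and $z=y+\delta w$, and let

$$f(x)=\max\{Az,-z\}+\delta\max\{-w,-(A+1)w\}.$$

Then $g_k=(\gamma_k,\delta(\gamma_k-b_k))$. We have $\gamma_k=A$ if $z_k>0$, which we call a *spike*, and $\gamma_k=-1$ otherwise. Similarly $b_k=1$ if $w_k>0$, and $b_k=A+1$ otherwise. Every subgradient has inner product at most $-\delta$ with $(-\delta,1)$, so $0\notin\partial f(0)$.

Start from $x=0$, $m=(-1,0)$ and $v=(1,0)$. We choose $A$ first, then a block length $N$, then $\delta$, and finally the starting index. In particular we may assume that $\theta_k\ge\theta/2$ and $\rho/2\le\rho_k\le\bar\rho:=(1+\rho)/2$.

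*Step 1: the effect of spikes.* Let $q_k=H(v^y_{k+1})m^y_{k+1}$, and note that $v_k^y\ge1$. A spike adds at most $(A+1)(1-\theta/2)^j$ to $m^y+1$ after $j$ further steps. At that time $v^y\ge\frac\rho2(1-\bar\rho)^jA^2$. Its total contribution to $\sum q_k$ is therefore at most

$$(A+1)\sum_{j\ge0}(1-\theta/2)^j\min\Big\{1,\frac{\sqrt{2/\rho}}{A(1-\bar\rho)^{j/2}}\Big\}.$$

By dominated convergence this is $o(A)$ as $A\to\infty$. Also $H(v^y)\ge h_1:=1/(2+\varepsilon)$, except during $O(\log A)$ steps after each spike. We can thus fix $A$ so that, on any block of $N$ steps with $N_+$ spikes,

$$\sum q_i\le-h_1N+\tfrac18h_1(A+1)N_++C_A.\tag{4.1}$$

The constant $C_A$ accounts for spikes before the block.

*Step 2: $z_k=O(\eta_k)$.* We argue by induction under the hypothesis $\|x_k\|\le C_*\eta_k$, which makes all terms involving $\sigma x_k$ of order $o(1)$. The bounds obtained below do not depend on $C_*$, so the induction closes for a late start.

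The increments of $z_k/\eta_k$ equal $-q_k+O(\delta^2)+o(1)$, and $|q_k|\le A$. After a bounded number of steps on one side of $z=0$, the number $q_k$ has the sign of that side, and $|q_k|\ge1/(2(A+\varepsilon))$. For small $\delta$ this gives $|z_k|/\eta_k\le C_A'$.

Summing the increments over a block gives $\sum q_i\ge-2C_A'-h_1N/4$. For large $N$, (4.1) then implies $(A+1)N_+\ge4N$. Hence $\sum\gamma_i\ge3N$ on every block.

*Step 3: $w_k=O(\eta_k)$.* Put $n_k=m_k^w/\delta$ and $W_k=\varepsilon w_k/(\delta\eta_k)$. Then $|n_k|\le A+2$ and

$$W_{k+1}-W_k=-(1+O(\delta))n_{k+1}+o(1).$$

On a block, $\sum n_{i+1}=\sum(\gamma_i-b_i)+O(1)$, with a constant independent of $N$. The last sum is at least $2N$ if $w>0$ throughout the block, and at most $-N$ if $w\le0$ throughout.

Take $N$ large and $\delta$ small. Then on every block $W$ either changes side or moves towards zero, so $W_k$ is bounded. Thus $x_k=O(\eta_k)$. ∎

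### 4.2 The threshold four

Fix $r\in(4,\infty)$ and $\kappa\in[0,\infty)$. For parameters $A>1$ and $\ell>0$, consider the following system on $\{V>0\}$:

$$\dot Y=-\frac{\mu+\sigma\kappa Y/\sqrt A}{\sqrt V+\varepsilon/\sqrt A},\qquad \dot\mu=\gamma-\mu,\qquad \dot V=r\Big(\frac{\gamma^2}A-V\Big).\tag{4.2}$$

Here $\gamma=-1$ for $Y<-\ell$, $\gamma=1$ for $-\ell<Y<0$, and $\gamma=A$ for $Y>0$. At the two switching points we take the convex hull of the one-sided right-hand sides. The velocity $\dot Y$ is continuous, so a solution is unique as long as it crosses these points transversally.

This system describes a valley at $-\ell$ and a steep wall at $0$. Hitting the wall makes $V$ large. As $V$ then decays, the particle gains enough energy to reach the wall again.

**Lemma 4.2.** There are numbers $\tau_1,\ell_0>0$, a closed ball $K_1\subset\{-\ell_0<Y<0,\ \mu>0,\ V>0\}$, and a continuous function $T:K_1\times[\ell_0,\infty)\to[1,\infty)$ with the following properties.

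1. $T\to\infty$ uniformly on $K_1$ as $\ell\to\infty$.
2. Let $\ell_1>\ell_0$ and let $A$ be sufficiently large. For $\ell\in[\ell_0,\ell_1]$, every solution of (4.2) starting in $K_1$ lies in $\operatorname{int}K_1$ at time $T$. Until then its crossings are transversal, and the time $t_-$ it spends in $\{Y<-\ell\}$ satisfies $\tau_1<2t_-<3\tau_1$.

*Proof.* *Step 1: the limit $A\to\infty$.* In $\{Y<0\}$ the system tends to

$$\dot Y=-\mu/\sqrt V,\qquad\dot\mu=\gamma-\mu,\qquad\dot V=-rV.$$

In $\{Y>0\}$, multiply both $Y$ and time by $A$. The system then tends to $\dot Y=-\mu/\sqrt V$, $\dot\mu=1$, $\dot V=r$.

The visit to the wall thus becomes an instantaneous impact. An arrival with $(\mu,V)=(-\mu_0,V_{\rm in})$, where $\mu_0>0$, leaves with $(t_*-\mu_0,\,V_{\rm in}+rt_*)$. Here $t_*>\mu_0$ solves

$$\int_0^{t_*}\frac{t-\mu_0}{\sqrt{V_{\rm in}+rt}}\,dt=0 .$$

As $V_{\rm in}\to0$ we have $t_*\to3\mu_0$, so the outgoing pair tends to $(2\mu_0,3r\mu_0)$.

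*Step 2: a reference orbit.* Put $\alpha=r/2>2$ and consider

$$\dot Z=-\alpha e^{\alpha\tau}\mu,\qquad \dot\mu=\operatorname{sgn}Z-\mu,$$

with $Z=1-e^{\alpha\tau}$ and $\mu=1$ for $\tau\le0$. The energy $E=|Z|+\frac\alpha2e^{\alpha\tau}\mu^2$ satisfies

$$E(0)=\frac r4>1,\qquad \dot E=\Big(\frac r4-1\Big)\alpha e^{\alpha\tau}\mu^2\ge0.$$

Hence, for $\tau\ge0$, $\mu$ cannot vanish while $|Z|\le1$.

After time $0$ we have $Z<0$, and $\mu$ decreases towards $-1$. So $Z$ returns to $0$ at some time $\tau_1$, with $\mu<0$. Then $\mu$ increases towards $1$. Before $\mu$ vanishes, $Z$ must reach $1$. Let $-\mu_0<0$ be the value of $\mu$ at that moment.

*Step 3: large $\ell$.* Start the limit system of Step 1 from $(Y_0,\mu(0),V_0)$ in a compact subset of $\{Y<0,\mu>0,V>0\}$. Put $Z=1+Y/\ell$ and $\tau=t-t_\ell$, where $e^{\alpha t_\ell}=\alpha\ell\sqrt{V_0}$. Then $(Z,\mu)$ satisfies the equations of Step 2.

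Until $Z$ first vanishes, we have $\mu=1+(\mu(0)-1)e^{-t}>0$. As $\ell\to\infty$, it follows that $Z=1-e^{\alpha\tau}+o(1)$ during this phase. By transversality, the solution converges to the reference orbit up to its impact.

The impact therefore occurs at time $t_\ell+O(1)$, with $\mu\to-\mu_0$ and $V=(\alpha\ell e^{\alpha\tau})^{-2}\to0$. Moreover $t_-\to\tau_1$.

Let $T$ be the impact time plus one. By Step 1, the state at time $T$ converges to a point of $\{Y<0,\mu>0,V>0\}$ that does not depend on the initial state. The convergence is uniform on the compact set. Take for $K_1$ a small ball around this point, and then take $\ell_0$ large.

This proves the lemma for the limit system. All crossings are transversal and $K_1\times[\ell_0,\ell_1]$ is compact, so the conclusions persist for large finite $A$. ∎

When $\kappa=0$, the distance between the valley and the wall must shrink with $\kappa_k$. We let a second coordinate set this distance.

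**Proposition 4.3.** Let $4<r<\infty$.

1. There are an $f$ on $\mathbb R^2$ with $0\notin\partial f(0)$ and a number $\nu>0$ with the following property. Suppose that $\sum\theta_k=\infty$ and that, from the starting index on,
$$\theta_k\le\nu,\qquad \kappa_k\le\nu,\qquad|\rho_k/\theta_k-r|\le\nu,\qquad|\kappa_{k+1}/\kappa_k-1|\le\nu\theta_k .$$
Then some run with exact gradients satisfies $x_k=O(\kappa_k)$.
2. Let the schedule be regular, with this value of $r$ and with $0<\kappa<\infty$. There is an $f$ on $\mathbb R$ such that, for every large starting index, some bounded run with exact gradients has a non-stationary cluster point.

*Proof.* *Part 1.* Apply Lemma 4.2 with $\kappa=0$. Choose $c\in(0,1)$ so that $cT\le\tau_1/2$ for $\ell\le\ell_0+3$. Choose $\ell_1>\ell_0+6$ so that $cT\ge4\tau_1$ for $\ell\ge\ell_1-3$. Fix $A$ as in the lemma, and let

$$f(y,w)=|y+\delta w|+(A-1)y_+-(1-c)\delta w .$$

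Every subgradient has inner product at most $-(1-c)\delta$ with $(-\delta,1)$. So $0\notin\partial f(0)$.

Start with $v^w=0$, so that $\sqrt{v^w_k}\le2\delta$ for all $k$. Use the time $\sum\theta_k$ and the variables

$$Y=\frac{\sqrt A\,y}{\kappa_k},\qquad \ell=\frac{\sqrt A\,\delta w}{\kappa_k},\qquad \mu=m^y,\qquad V=\frac{v^y}A,\qquad n=\frac{m^w}\delta .$$

On compact sets, and up to errors that vanish with $\nu$, the run is an Euler scheme for (4.2) coupled with

$$\dot n\in\operatorname{Sgn}(Y+\ell)-1+c-n,\qquad \dot\ell\in-hn\Big[\frac{\varepsilon}{\varepsilon+2\delta},1\Big].\tag{4.3}$$

Here $\operatorname{Sgn}=\partial|\cdot|$ and $h=\sqrt A\,\delta^2/\varepsilon$. Put $\hat\ell=\ell-hn$. We claim that, for small $\delta$, the set

$$K=\{(Y,\mu,V)\in K_1,\ |n|\le3,\ \ell_0+1\le\hat\ell\le\ell_1-1\}$$

is a trap.

Evaluate $T$ at the initial state. On $[0,T]$ the variable $\ell$ changes by $O(h)$. For small $\delta$, the conclusions of Lemma 4.2(2) therefore remain valid. Also $|n(T)|<3$. By (4.3),

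$$\hat\ell(T)-\hat\ell(0)=h\big(2t_--cT+O(\delta)\big).$$

This change is positive within distance one of the lower endpoint, and negative within distance one of the upper endpoint. Its absolute value is always less than one. Hence the state at time $T$ lies in $\operatorname{int}K$.

By Lemma 2.5, $Y$ and $\ell$ stay bounded along the run. Thus $x_k=O(\kappa_k)$.

*Part 2.* Let $b=\kappa\ell_0/\sqrt A$ and $f(y)=|y+b|+(A-1)y_+$. For large $A$ we have $\sigma b<1$, so $\mathcal S=\{-b\}$. With $Y=\sqrt A\,y/\kappa$, the limit system is (4.2) with $\ell=\ell_0$, and $K_1$ is a trap. By Lemma 2.5, a late run starting in $K_1$ is bounded and returns to $K_1$ infinitely often. On $K_1$, the point $y$ is bounded away from $-b$. ∎

### 4.3 Fast second-moment estimators

When $r=\infty$, the preconditioner loses its memory in the limit, and the preceding mechanism disappears. We use a rotation in two coordinates instead.

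**Proposition 4.4.** Let the schedule be regular with $r=\infty$ and $\kappa<\infty$. There are two piecewise linear losses in at most three variables, with a convex average $f$, for which the following holds under independent uniform sampling. From a suitable initial state, with probability tending to one as the starting index grows, the run is bounded and has a non-stationary cluster point. If $\kappa=0$, it converges to that point.

*Proof.* Note that $\theta=0$. Write $x=(y_1,y_2,w)$ and set

$$U=\tfrac14(y_1+\delta w)+y_2,\qquad V=\tfrac14(y_1+\delta w)-y_2.$$

Define

$$\begin{aligned}
f&=3|U|+|V|+\delta\max\{-w/2,-2w\},\\
\varphi&=U+A_+\min\{U,V\}_++A_-\min\{-U,-V\}_+.
\end{aligned}$$

The two losses are $f\pm\Lambda\varphi$. If $\kappa>0$, take $\delta=0$ and omit $w$. Then $\mathcal S=\{0\}$. If $\kappa=0$, take $\delta>0$. Every subgradient of $f$ then has inner product at most $-\delta/2$ with $(-\delta,0,1)$, so $0\notin\mathcal S$.

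*Step 1: a planar trap.* Consider the inclusion

$$\dot U=-(h_1\mu_1+h_2\mu_2),\qquad \dot V=-(h_1\mu_1-h_2\mu_2),\qquad \dot\mu=\Gamma-\mu,\tag{4.4}$$

with the following coefficients.

| signs of $(U,V)$ | $\Gamma$ | range of $1/h_1$ and $1/h_2$ |
|---|---|---|
| $(+,+)$ | $(1,2)$ | $[A_+-1,A_++1]$ |
| $(-,+)$ | $(-\frac12,-4)$ | $\{1\}$ |
| $(-,-)$ | $(-1,-2)$ | $[A_--1,A_-+1]$ |
| $(+,-)$ | $(\frac12,4)$ | $\{1\}$ |

On the axes, each of $\Gamma,h_1,h_2$ ranges over the convex hull of its adjacent values. Let

$$K_2=\{0.21\le U+3V\le0.74,\ \ 0.1\le U\le0.2,\ \ \|\mu\|_\infty\le5\}.$$

We follow a solution starting in $K_2$. In this step, $o(1)$ refers to $A_\pm\to\infty$.

In the quadrant $(+,+)$ the speed is $O(1/A_+)$. So $\mu$ relaxes to $(1,2)$ while the position changes by $o(1)$. The solution then moves in the direction $(-3,1)+o(1)$ and reaches $U=0$ at a height $V_0\in(0.06,0.25)$. Both entries of $\mu$ are positive there, so the crossing is transversal for all $h_1,h_2$.

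In the quadrant $(-,+)$ we have, up to $o(1)$,

$$\begin{aligned}
\mu&=\big(\tfrac32e^{-t}-\tfrac12,\ 6e^{-t}-4\big),\\
U&=\tfrac92t-\tfrac{15}2(1-e^{-t}),\\
V&=V_0-\tfrac72t+\tfrac92(1-e^{-t}).
\end{aligned}$$

The concave function $V$ is positive at $t=1/2$ and negative at $t=1$. The concave function $-U$ is positive on $(0,1]$. On $[1/2,1]$ it takes values in $(0.24,0.71)$, its maximum being $3-\frac92\log\frac53$.

Hence the solution reaches $V=0$ at a time in $(1/2,1)$, with $-U\in(0.24,0.71)$. At that time $\mu_1>0.05$ and $\mu_2<-0.36$. This crossing is again transversal for all $h_1,h_2$.

In the quadrant $(-,-)$ we have $\mu_1-\mu_2\ge0.41$ and $h_1/h_2=1+o(1)$, so $V$ keeps decreasing. After a displacement $o(1)$, the solution moves in the direction $(3,-1)+o(1)$. It reaches $U=0$ with $-V\in(0.06,0.25)$.

By symmetry it then crosses the fourth quadrant and enters $(+,+)$ with $U\in(0.24,0.71)$. When $U$ has fallen to $0.15$, the state is in $\operatorname{int}K_2$. Thus $K_2$ is a trap.

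During this circuit the solution spends time at least $cA_+$ in $(+,+)$ and at most $CA_-$ elsewhere, with absolute constants $c,C>0$. Fix $A_-$ large, and then fix $A_+$ much larger.

*Step 2: the third coordinate.* If $\kappa=0$, append the equations

$$\dot W=-n,\qquad\dot n=\Gamma_1-b-n.$$

Here $b=1/2$ for $W>0$, $b=2$ for $W<0$, and $b\in[1/2,2]$ for $W=0$. The bound $|n|\le4$ is preserved and becomes strict.

Let $T$ be the length of a circuit. If $W>0$ throughout it, then $\int_0^Tn\,dt\ge T/4$, because $\Gamma_1=1$ for all but a small fraction of the time. If $W<0$ throughout, then $\int_0^Tn\,dt\le-T/2$, because $\Gamma_1\le1$. Hence, if $T_1$ bounds the circuit length, the set $K_2\times\{|n|\le4\}\times\{|W|\le10T_1\}$ is a trap.

*Step 3: the algorithm.* Put $\mu=(m^{y_1},m^{y_2})$, $h_1=\Lambda H(v^{y_1})/4$ and $h_2=\Lambda H(v^{y_2})$. If $\kappa>0$, multiply $U$ and $V$ by $\Lambda/\kappa$. If $\kappa=0$, multiply them by $\Lambda/\kappa_k$, and put $W=\varepsilon w/(\delta\kappa_k)$ and $n=m^w/\delta$. Start in the trap, with $v$ equal to the square of one sample gradient at the starting point.

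For either sample, $4|g^{y_1}|/\Lambda$ and $|g^{y_2}|/\Lambda$ lie within $O(1/\Lambda)$ of the ranges in the table. In $v_{k+1}$, the gradients older than $\nu$ in the time $\sum\theta_i$ have total weight at most $\exp(-\nu\inf_i\rho_i/\theta_i)$. This weight vanishes as the starting index grows. So $(h_1,h_2)$ is close to a pair that (4.4) allows at a nearby point.

The decay terms in the planar equations are $O(\kappa_k/\Lambda)$. For fixed $\Lambda$, we have $\varepsilon H(v^w)=1+O(\delta)$, and $w$ contributes $O(\delta^2)$ to the planar velocity. The decay term in the equation for $W$ is $O(\kappa_k)$.

Choose $\Lambda$ large, then $\delta$ small, then a late starting index. The run satisfies the inclusion in Lemma 2.5. By Proposition 2.1(1), the noise condition of that lemma holds with probability tending to one.

If $\kappa=0$, we obtain $x_k=O(\kappa_k)\to0\notin\mathcal S$. If $\kappa>0$, the run is bounded and returns infinitely often to $K_2$, where $x$ is bounded away from $\mathcal S=\{0\}$. ∎

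### 4.4 The convergence criterion

**Theorem 4.5.** Suppose Assumption 3.2 holds.

1. If $\sigma>0$, the schedule is consistent if and only if $\kappa=\infty$, or $\rho=0$ and $r\le4$.
2. If $\sigma=0$ and $\kappa<\infty$, it is consistent if and only if $\rho=0$ and $r\le4$.

*Proof.* Sufficiency is Theorem 3.8. Suppose that $\kappa<\infty$ and that the condition fails. If $\theta>0$, then $\rho>0$ and Proposition 4.1 applies. If $\theta=0$, then $r>4$ and Proposition 4.3 or 4.4 applies. ∎

**Corollary 4.6.** Let $\sigma>0$, $\sigma\eta_0<2\varepsilon$, $\theta_0\in(0,1]$ and $\rho_0\in(0,1)$. Let

$$\eta_k=\eta_0(k+1)^{-a},\qquad\theta_k=\theta_0(k+1)^{-b},\qquad\rho_k=\rho_0(k+1)^{-c},$$

where $a,b\in[0,1]$, $a+b>0$ and $c\ge0$. This schedule is consistent exactly when

$$b>a,\qquad\text{or}\qquad c>b,\qquad\text{or}\qquad c=b>0\ \text{ and }\ \rho_0\le4\theta_0.$$

Theorem 4.5 shows in particular that, with a constant $\beta_2$, AdamD is consistent if and only if $\theta_k/\eta_k\to0$. In that setting, the tracking of SGD discovered in [10] is the only route to consistency among regular schedules.

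**Remark 4.7.** The decoupled term is needed in this regime. Let $\sigma=0$, let $\eta_k$ and $\rho_k$ be constant, and let $\theta_k=(k+1)^{-1/2}$. The proof of Proposition 4.4 applies with $\delta=0$ and the scaling $\Lambda/\kappa_k$, because $\kappa_{k+1}/\kappa_k=1+o(\theta_k)$. Since $\kappa_k\to\infty$, it gives runs that are unbounded with high probability, although the objective is a norm on $\mathbb R^2$.

## 5 Application: Adam with Constant Moment Parameters

Implementations usually keep $\theta=1-\beta_1$ and $\rho=1-\beta_2$ fixed. Proposition 4.1 then rules out a general guarantee of exact stationarity. The next theorem identifies the ratios $\rho/\theta$ for which the error vanishes as $\beta_2\to1$.

**Theorem 5.1.** Let $\sigma\ge0$, $\theta_k\equiv\theta$ and $\rho_k\equiv\rho$. Suppose that $\sum\eta_k=\infty$, $\eta_k=o(1/\log k)$ and $\eta_{k+1}/\eta_k=1+o(1/\log k)$.

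1. Under Assumption 3.1, for all $R>0$ and $\delta\in(0,1)$ there is $\bar\rho>0$ with the following property. If $\rho\le\min\{\bar\rho,4\theta\}$, then, almost surely on the event $\sup_k\|x_k\|\le R$,
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,\mathcal S)\le3\delta.$$
2. For each $r>4$ there is a convex piecewise linear $f$ on $\mathbb R^2$, with $0\notin\mathcal S$, such that the following holds. For all sufficiently small $\theta$, with $\rho=r\theta$ and a sufficiently large starting index, some run with exact gradients converges to $0$.

*Proof.* Part 2 follows from Proposition 4.3(1).

For part 1, the initial moments are forgotten geometrically. So (3.2) eventually holds with an $M$ that depends only on the problem and on $R$. Choose $\delta'$ and $T$ as in the proof of Theorem 3.8. Split the run into windows of $N$ steps, where

$$N=\lceil T/\theta\rceil\ \text{ if }\theta<\sqrt\rho,\qquad N=\lceil\rho^{-3/4}\rceil\ \text{ otherwise}.$$

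There is $\nu>0$, independent of $\theta$ and $\rho$, such that (3.4) holds whenever

$$\rho\le\min\{\nu,4\theta\},\qquad N\eta_k\le\nu,\qquad\max_i\Big|\frac{\eta_i}{\eta_k}-1\Big|\le\nu,\qquad\max_i\Big\|\sum_{j=k}^{i-1}\xi_{j+1}\Big\|\le\nu N.$$

Indeed, suppose there were windows violating (3.4) with $\nu\to0$. A subsequence with $\theta<\sqrt\rho$ would contradict Proposition 3.5(2). A subsequence with $\theta\ge\sqrt\rho$ would contradict Proposition 3.6.

The two conditions on $\eta_k$ hold for all late windows. Call a window *bad* if the noise condition fails. On any window, $F$ increases by at most $LC_1s$, with $L$ as in the proof of Lemma 3.7.

Fix $\pi>0$. As $\rho\to0$ we have $N\to\infty$ uniformly in $\theta$. By Proposition 2.1(2), we can therefore choose $\bar\rho\le\nu$ so that each window is bad with conditional probability at most $\pi$.

Group the windows into blocks. The block starting at step $k$ contains $J_k$ windows, where

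$$\frac{J_k}{\log k}\to\infty,\qquad J_k\sup_{i\ge k}\Big(\eta_i+\Big|\frac{\eta_{i+1}}{\eta_i}-1\Big|\Big)\to0.$$

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely the fraction of bad windows in each late block is at most $2\pi$. The durations of the blocks vanish, and the windows within a block have asymptotically equal durations.

If a late block starts at distance at least $2\vartheta$ from $\mathcal S$, it stays at distance at least $\vartheta$. The change of $F$ over the block, divided by its duration, is then at most

$$-\tfrac12(1-2\pi)c_0a_\vartheta^2+2\pi LC_1+o(1).$$

For small $\pi$ this is below $-\frac14c_0a_\vartheta^2$, for both $\vartheta\in\{\delta,\delta'\}$. Lemma 3.7 completes the proof. ∎

## 6 Conclusion

For regular schedules, AdamD converges on all nonsmooth definable problems in exactly two situations. In the first, the momentum moves much more slowly than the variables, and decoupled weight decay makes the preconditioner irrelevant in the limit. In the second, the second-moment stepsize vanishes and is asymptotically at most four times the momentum stepsize. Every other regular schedule fails on a convex piecewise linear problem. The same constant four governs approximate stationarity for Adam with fixed $\beta_1$ and $\beta_2$.

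These results concern bounded runs and give no rates. We have not classified Adam without a decoupled term when $\eta_k/\theta_k\to\infty$, nor AdamD when $\sigma\eta\ge2\varepsilon$.
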